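# Margin-Free Reinforcement Learning with Quantile Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantiles of the return are a standard risk-sensitive objective in reinforcement learning. Existing regret bounds for them depend on a margin of the unknown MDP at the target level $\tau$. The bound for UCB–BQRL, for example, contains $e^{\tau/\rho_\tau}$, where the plateau width $\rho_\tau$ can be arbitrarily small. We show that in every MDP no margin is needed at most levels. Our algorithm, CE–QRL, evaluates uncertain policies using data collected by policies whose quantiles are already certified. At every level, its buffering term is no larger than that of UCB–BQRL, and its learning term depends on the number of episodes $T$ only through the buffer. Averaged over $\tau\in(0,1)$, its regret bound is $\widetilde O(H(SAH)^{3/4}\sqrt T+\mathrm{poly}(S,A,H))$, with no instance-dependent constant. We prove a matching lower bound, up to logarithms, for $H\ge\max\{A,C\log S\}$ and large $T$. In this regime, quantile learning is harder than risk-neutral learning by the factor $(SAH)^{1/4}$.

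## 1 Introduction

Episodic reinforcement learning (RL) is well understood when the objective is the expected return. With $S$ states, $A$ actions, horizon $H$ and $T\ge SAH$ episodes, the minimax regret is $\widetilde\Theta(\sqrt{H^3SAT})$ [7, 17]. When reliability matters, one often maximizes the $\tau$-quantile of the return instead. This objective is discontinuous in the transition kernel, so a policy that misses its probability target by a tiny amount can lose most of its value.

Alipour-Vaezi, Zhong and Khodadadian [1] address the discontinuity by averaging quantiles over a buffer of width $\beta_t$ below $\tau$. Their main theorem gives, with high probability,
$$
\operatorname{Reg}_\tau(T)\le 2\sum_{t<T}\Delta_{\beta_t}+\widetilde O\Big(\frac{H^2S\sqrt{AT}}{\beta_{T-1}}\Big)\tag{1}
$$
for their algorithm UCB–BQRL. Here $\Delta_\beta$ is the buffering bias, and we have included the factor $\sqrt S$ carried by their confidence constant. With a logarithmic buffer, the first term is $O(He^{\tau/\rho_\tau})$. The margin $\rho_\tau$ is a minimum over all history-dependent policies, and it has no lower bound in terms of $S,A,H$.

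At one prescribed level, some margin is necessary. If two actions fail with probabilities $\tau\pm T^{-1/2}$, no learner can reliably tell which is which, and regret is linear. This example, however, is tuned to $\tau$. We ask whether a single MDP can be hard at many levels at once. The answer is not obvious. There are exponentially many policies, so every level may lie within $T^{-1/2}$ of a discontinuity of a nearly optimal policy, and testing that policy can cost order $H$ per episode.

We determine how large the regret can be on average over the level. The model, the policy class and the regret are those of [1].

**Contributions.**

- **A stronger bound at every level.** For every buffer sequence, Theorem 1 has a first term no larger than that of (1) and a second term without the factor $\sqrt T$. The average of the second term over $\tau$ scales as $1/\beta$, up to logarithms.
- **A margin-free bound.** On every MDP, the level-averaged bound is $\widetilde O(H(SAH)^{3/4}\sqrt T+S^4A^3H^6)$ (Corollary 1).
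- **A matching lower bound.** For $H\ge\max\{A,C\log S\}$ and large $T$, the leading term is optimal in $S$, $A$, $H$ and $T$, up to logarithms (Theorem 2).

## 2 Related Work

### 2.1 Risk-Sensitive MDPs

Quantile planning with a known kernel is studied in [11]. Threshold probabilities can be optimized by adding the remaining budget to the state [16]. The closest online results are [1] and its predecessor [2], whose bound contains $(2/\kappa)^H$ for a uniform margin $\kappa$. The sequel [3] develops a neural variant and evaluates it empirically. For conditional value-at-risk, which is Lipschitz in the return law, near-minimax regret is known without margins [15, 6]. We know of no earlier level-averaged bound for quantile RL. Such a bound is a smoothed analysis in the spirit of [13], with only the scalar $\tau$ randomized.

### 2.2 Optimism, Elimination and Coverage

We use several established techniques. Policy elimination with designed exploration appears in [14, 12, 4]. Log-barrier designs descend from Kiefer and Wolfowitz [9] and are used for occupancy measures in [10]. Multiplicatively accurate truncated models appear in [12]. Our evaluation lemma adapts the Bernstein and total-variance argument of [5] to a budget-augmented state, as in [15]. The lower bound combines the tree-and-waiting gadget of [7], Assouad's method, and the distance property of Chinese remainder codes [8].

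## 3 Preliminaries

The MDP has $S$ states, $A\ge2$ actions, stages $h=0,\dots,H-1$, a fixed initial state $\bar s$, known rewards $r_h(s,a)\in[0,1]$, and an unknown stage-dependent kernel $P$. A *coordinate* is a triple $x=(h,s,a)$. The number of coordinates is
$$D:=SAH.$$
Let $\Pi$ be the finite set of deterministic history-dependent policies. Write $G^\pi$ for the return of $\pi$ and $d^\pi(x)$ for the probability that $\pi$ visits $x$. For a distribution $\mu$ on $\Pi$, put $d^\mu=\sum_\pi\mu(\pi)d^\pi$. All returns lie in the known finite set $\mathcal Y$ of sums $\sum_hr_h(s_h,a_h)$.

For $q\in(0,1)$ let $V^\pi_q=\inf\{y:\mathbb P(G^\pi\le y)\ge q\}$ and $v(q)=\max_\pi V_q^\pi$. Set $v(q)=0$ for $q\le0$. A learner is given $\tau$ and plays $\pi^t\in\Pi$ in episode $t$. Its regret is
$$\operatorname{Reg}_\tau(T)=\sum_{t=0}^{T-1}\big(v(\tau)-V_\tau^{\pi^t}\big).$$
The learner may choose $\pi^t$ at random, but it is charged for the quantile of the policy actually chosen.

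Define $F^\pi(y)=\mathbb P(G^\pi<y)$ and $F^\star(y)=\min_\pi F^\pi(y)$. Because returns have finite support,
$$
V^\pi_q\ge y\iff F^\pi(y)<q,\qquad v(q)\ge y\iff F^\star(y)<q.\tag{2}
$$
In this notation, the quantities of [1] are $\Delta_\beta=\max_\pi\big(V^\pi_\tau-\beta^{-1}\int_{\tau-\beta}^\tau V^\pi_q\,dq\big)$ and $\rho_\tau=\min_\pi\big(\tau-F^\pi(V^\pi_\tau)\big)$.

**Definition 1 (Buffering loss).** $\omega_\tau(\beta):=v(\tau)-v(\tau-\beta/2)$.

This loss satisfies
$$
\omega_\tau(\beta)\le2\Delta_\beta\ \text{ if }\beta\le\tau,\qquad \omega_\tau(\beta)=0\ \text{ if }\beta<2\rho_\tau,\qquad\int_0^1\omega_\tau(\beta)\,d\tau\le H\beta/2.\tag{3}
$$
For the first claim, a policy optimal at $\tau$ has $V_q^\pi\le v(\tau-\beta/2)$ on the lower half of the buffer. The second follows from (2). The third holds because $v$ is monotone with values in $[0,H]$.

**Definition 2 (Regret profile).** Fix a learner, an MDP and $T$. A *$\delta$-regret profile* is a measurable function $B$ such that, for every $\tau\in(0,1)$, the learner run at level $\tau$ has $\operatorname{Reg}_\tau(T)\le B(\tau)$ with probability at least $1-\delta$.

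Throughout, $\delta\in(0,1/2]$ and $L(\beta):=\log\big(D\log(3/\beta)/\delta\big)$ for $\beta\in(0,1]$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

## 4 Certified Quantile Learning

### 4.1 CE–QRL Algorithm

CE–QRL (certified exploration for quantile RL) maintains a lower bound $\operatorname{cert}(\pi)$ on each $V^\pi_\tau$ and a set of undecided pairs $(\pi,y)$. The undecided pairs determine which coordinates need data. The certificates determine which policies collect them.

**Estimates.** Put $\xi_0=1$, and for $N\ge1$ put
$$\xi_N=\min\{1,\,2^{-k}\log(16D^3(k+1)^2/\delta)\},\qquad k=\lfloor\log_2N\rfloor.$$
This sequence is non-increasing. If $x$ has $N$ recorded visits, let $\xi(x)=\xi_N$ and let $\widehat P(\cdot|x)$ be the empirical law of its first $2^k$ transitions (uniform if $N=0$). Define the sub-stochastic kernel
$$\underline P(s'|x)=\frac{[\widehat P(s'|x)-6H\xi(x)]_+}{1+1/(3H)}.$$
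Let $\underline d^\pi$ be the occupancy of $\pi$ under $\underline P$, and define the *leak*
$$\lambda(\pi)=\sum_x\underline d^\pi(x)\min\{1,18SH\xi(x)\}.$$
These quantities are updated after every recorded episode.

**Phase parameters.** Phase $\ell$ uses $\varepsilon_\ell=2^{-\ell}$, $\gamma_\ell=2^{-13}\varepsilon_\ell$, the grid $\mathcal P_\ell=\{2^{-j}:j\ge0\}\cap[\gamma_\ell/(HD),1]$, and
$$b_\ell(p)=\frac{\min\{\sqrt D,D^2p\}}{\gamma_\ell^2}+\frac{SH^2D}{\gamma_\ell}.$$

---

**Algorithm 1: CE–QRL.** Ties are broken by a fixed rule.

**Input:** $\tau$, $\delta$, and a non-increasing sequence $\beta_t\in(0,1]$.

**Initialize:** $\operatorname{cert}\equiv0$ and $\mathcal U_1=\Pi\times\mathcal Y$.

**Warm up:** While some $\pi$ has $\lambda(\pi)>D^{-2}$, play it. Then store $d_0^\pi:=\underline d^\pi$ for all $\pi$.

**For** $\ell=1,2,\dots$, let $\mathcal T_\ell$ be the set of policies occurring in $\mathcal U_\ell$, and perform the following steps. Skip steps 2 and 3 if $\mathcal U_\ell$ is empty.

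1. **Exploit.** While the next episode $t$ has $\beta_t\ge24\varepsilon_\ell$, play a policy with the largest certificate. Do not record these episodes.

2. **Serve requests.** A request $(x,p)$ with $p\in\mathcal P_\ell$ is *open* if $p\,b_\ell(p)\xi(x)>1$ and $\underline d^\pi(x)\ge p$ for some $\pi\in\mathcal T_\ell$. While some request is open, serve one such request for one episode: among all $\pi\in\Pi$ with $3\underline d^\pi(x)+3\lambda(\pi)\ge p$, play one with the largest certificate.

3. **Run a design.** Call a distribution $\mu$ on $\Pi$ *admissible* if, with $\underline d$ taken at the end of step 2 and $d_0^\mu=\sum_\pi\mu(\pi)d_0^\pi$,
$$\sum_x\min\Big\{\sqrt D,\frac{\underline d^\pi(x)}{d_0^\mu(x)+D^{-2}}\Big\}\le16D\qquad\text{for all }\pi\in\mathcal T_\ell.\tag{4}$$
Choose an admissible $\mu$ that maximizes the smallest certificate in its support, skipping this step if none exists. Play independent draws from $\mu$ until $D\,d_0^\mu(x)\xi(x)\le\gamma_\ell^2$ for all $x$.

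4. **Certify and eliminate.** For $(\pi,y)\in\mathcal U_\ell$, let $\widehat F^\pi(y)$ be the value of $F^\pi(y)$ under $\widehat P$.
   - If $\widehat F^\pi(y)<\tau-\varepsilon_\ell$, set $\operatorname{cert}(\pi)\leftarrow\max\{\operatorname{cert}(\pi),y\}$.
   - If $\widehat F^\pi(y)<\tau-5\varepsilon_\ell$, *retire* $y$.

   Let $\mathcal U_{\ell+1}$ consist of the pairs in $\mathcal U_\ell$ with $y$ not retired and $\widehat F^\pi(y)\le\tau+\varepsilon_\ell$.

---

The next proposition shows that the algorithm certifies every policy that is nearly optimal at a level sufficiently below $\tau$. These policies are then available for exploration.

**Proposition 1 (Correctness of the certificates).** With probability at least $1-\delta/4$, the following hold at the start of every phase $\ell$.

(a) $\operatorname{cert}(\pi)\le V^\pi_\tau$ for all $\pi$.

(b) Every $(\pi,y)\in\mathcal U_\ell$ satisfies $\tau-12\varepsilon_\ell\le F^\star(y)\le F^\pi(y)\le\tau+4\varepsilon_\ell$.

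(c) If $y\in\mathcal Y$, $F^\star(y)<\tau-12\varepsilon_\ell$ and $F^\pi(y)\le(\tau+F^\star(y))/2$, then $\operatorname{cert}(\pi)\ge y$.

### 4.2 Theoretical Properties

#### 4.2.1 High-Probability Regret Upper Bound

**Theorem 1 (Quantile regret of CE–QRL).** Let
$$\Lambda_\beta=\frac{HD^{3/2}L(\beta)\log D}{\beta}+SH^3D^3\log^3\frac D{\beta\delta}.$$
For every MDP and $\delta$ there are deterministic measurable functions $\mathcal R_\beta:(0,1)\to[0,\infty)$, indexed by $\beta\in(0,1]$, with the following properties. For every $\tau$ and every non-increasing buffer sequence, with probability at least $1-\delta$,
$$\operatorname{Reg}_\tau(T)\le\sum_{t<T}\omega_\tau(\beta_t)+\mathcal R_{\beta_{T-1}}(\tau)\qquad\text{for all }T\ge1.\tag{5}$$
Moreover,
$$\sup_\tau\mathcal R_\beta(\tau)\le\frac{C\Lambda_\beta}\beta,\qquad\int_0^1\mathcal R_\beta(\tau)\,d\tau\le C\Lambda_\beta.\tag{6}$$

By (3), the first term of (5) is at most the first term of (1). The central assertion is the integral bound in (6). It gains a factor $\beta$ over the worst level, even in MDPs where every level is close to a discontinuity.

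**Corollary 1 (Margin-free regret).** Take
$$\beta_t=\min\Big\{1,\ D^{3/4}\sqrt{\frac{L(1/(t+1))\log D}{t+1}}\Big\}.$$
For every MDP and every $T$, CE–QRL has a $\delta$-regret profile $B$ with
$$\int_0^1B(\tau)\,d\tau\ \lesssim\ H(SAH)^{3/4}\sqrt{T\,L(1/T)\log D}+SH^3D^3\log^3\frac{DT}\delta.\tag{7}$$

By Markov's inequality, outside a set of levels of measure $\alpha$, the regret bound is at most $C/\alpha$ times the right side of (7). The same holds on average over any interval of levels of length $\alpha$. Taking $\delta=1/(2T)$ gives a bound on the averaged expected regret.

**Corollary 2 (Regret under the logarithmic buffer).** With the schedule $\beta_t=\tau/\log(e+t)$ of [1], at every level and with probability at least $1-\delta$,
$$\operatorname{Reg}_\tau(T)\le He^{\tau/(2\rho_\tau)}+\Big(\frac{HD^{3/2}}{\tau^2}+\frac{SH^3D^3}\tau\Big)\operatorname{polylog}\frac{DT}{\tau\delta}.$$

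#### 4.2.2 Information-Theoretic Lower Bound

**Theorem 2 (Level-averaged lower bound).** There are absolute constants $c_0,c,C>0$ such that the following holds. Let $S\ge C$, $A\ge2$, $H\ge C\log S$ and $\delta\le1/14$. Let $n$ and $T$ be integers with
$$1\le n\le c_0\min\big\{H,\sqrt{AH/\log(AH)}\big\},\qquad T\ge D^{Cn}.$$
For every possibly randomized learner, there is an MDP on which every $\delta$-regret profile satisfies
$$\int_0^1B(\tau)\,d\tau\ge c\,(S/\log S)^{1/4}\sqrt{nH^3SAT}.$$
In particular, if $A\le H$ and $T\ge D^{C\sqrt{AH}}$, the largest allowed $n$ gives
$$\int_0^1B(\tau)\,d\tau\gtrsim H(SAH)^{3/4}\sqrt{T/\log D}.\tag{8}$$

For fixed $\delta$, the bounds (7) and (8) differ by a factor $O\big(\log D\sqrt{\log(D\log T)}\big)$. This factor contains no power of $\log T$, so the comparison remains sharp at the large $T$ required by (8). The case $n=1$ shows that the exponent $3/4$ of $S$ is necessary already for polynomial $T$.

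## 5 Discussion

### 5.1 Toolkit Novelty

Fix a value $y$. The policies that are nearly optimal for some threshold $y'\ge y$ with $F^\star(y')\le q$ form a family that grows with $q$ and does not depend on the learner. Exploration at level $\tau$ falls below value $y$ only if this family gains substantial coverage as $q$ passes $\tau$. Coverage is monotone and bounded, so this is rare.

At accuracy $\varepsilon$ and up to logarithms, each of the $D$ coordinates gains coverage once, at a cost of $\sqrt D/\varepsilon^2$ episodes. Joint coverage increases substantially $\sqrt D$ times, at a cost of $D/\varepsilon^2$ episodes each time. Each event affects an interval of levels of length $O(\varepsilon)$. The averaged cost is therefore $D^{3/2}/\varepsilon$.

### 5.2 Computational Aspects

Like the exact planner in [1], CE–QRL optimizes over all history-dependent policies. Our results are statistical, and we do not claim polynomial running time.

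### 5.3 Comparison with Prior Work

Even when $\Delta_\beta$ has average of order $H\beta$, optimizing the average of (1) gives only $T^{3/4}$. A learning term of order $\beta^{-2}$ at every level would give $T^{2/3}$. The rate $\sqrt T$ requires the integral estimate in (6). At a fixed level, our learning term is smaller than that of (1) once $T$ exceeds a polynomial in $S,A,H,1/\beta_{T-1}$ and $\log(1/\delta)$. For smaller $T$ it can be larger.

Theorem 2 of [1] asserts expected regret $\Omega(H\sqrt{AT}/\rho)$ on instances with $\rho_\tau=\rho$, for all $T\gtrsim A/\rho^2$. It cannot hold throughout that range. With $\beta_t\equiv\rho$ and $\delta=1/T$, our Theorem 1 gives expected regret $O(\log^3T)$ on all such instances, for fixed $S,A,H,\rho$. The proof in [1] applies the $\sqrt{AT}$ bandit bound at a fixed gap, which is valid only for $T$ of order $A/\rho^2$.

### 5.4 Future Research

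For $A>H$, our bounds differ by $(A/H)^{1/4}$, up to logarithms. We do not know whether (8) holds for polynomial $T$. We have not optimized the additive term in (7).

## Appendix

### Proof of Theorem 1

We work on the events of Lemmas 1 and 4, which hold together with probability at least $1-\delta$. Proposition 1 holds on the first of them.

**Exploitation.** Suppose episode $t$ belongs to step 1 of phase $\ell$, so that $12\varepsilon_\ell\le\beta_t/2$. If $\tau>\beta_t/2$, then $y=v(\tau-\beta_t/2)$ lies in $\mathcal Y$, and $F^\star(y)<\tau-12\varepsilon_\ell$ by (2). By Proposition 1(c), a minimizer of $F^\pi(y)$ has certificate at least $y$. By part (a), the regret of the episode is at most $\omega_\tau(\beta_t)$. If $\tau\le\beta_t/2$, this bound is trivial.

**A level-independent family.** Fix a phase $\ell$ and write $\varepsilon=\varepsilon_\ell$. By (2) and Proposition 1(a), the regret of playing $\pi$ is at most
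$$\int_0^H\mathbf 1\{\operatorname{cert}(\pi)<y,\ F^\star(y)<\tau\}\,dy.\tag{9}$$
Fix $y$ with $F^\star(y)<\tau$. Call an episode of step 2 or 3 *low* if its policy has certificate below $y$. For real $q$ define
$$\mathcal B_y(q)=\big\{\pi:\ \exists y'\in\mathcal Y\text{ with }y'\ge y,\ F^\star(y')\le q,\ F^\pi(y')\le F^\star(y')+16\varepsilon\big\}.$$
These sets increase with $q$ and depend on neither $\tau$ nor the data. Put $\mathcal B^-=\mathcal B_y(\tau-32\varepsilon)$ and $\mathcal B^+=\mathcal B_y(\tau+4\varepsilon)$.

Suppose $F^\star(y)\le\tau-32\varepsilon$. We claim that
$$\mathcal B^-\ne\emptyset,\qquad\operatorname{cert}\ge y\text{ on }\mathcal B^-,\qquad\mathcal T_\ell\subseteq\mathcal B^+.\tag{10}$$
Since $F^\star(y)<1$, there is a smallest $y'\in\mathcal Y$ with $y'\ge y$, and it has $F^\star(y')=F^\star(y)$. This proves the first claim. If $y'$ witnesses $\pi\in\mathcal B^-$, then $16\varepsilon\le(\tau-F^\star(y'))/2$, so Proposition 1(c) proves the second. If $(\pi,y')\in\mathcal U_\ell$, Proposition 1(b) gives $F^\star(y')>F^\star(y)$, hence $y'>y$. It also gives the other two conditions for $\pi\in\mathcal B^+$.

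**Counting low episodes.** Continue to assume $F^\star(y)\le\tau-32\varepsilon$. Let $I_{x,p}(q)$ be the indicator that some $\pi\in\mathcal B_y(q)$ has $d^\pi(x)\ge p$.

If $(x,p)$ is ever open, then $I_{x,p}(\tau+4\varepsilon)=1$ by (10) and $\underline d\le d$. If also $I_{x,p}(\tau-32\varepsilon)=1$, then Lemma 2 shows that a member of $\mathcal B^-$ is always eligible to serve $(x,p)$. In that case no episode serving this request is low.

Let $\Phi$ be the potential in Lemma 3. If $\Phi(\mathcal B^+)-\Phi(\mathcal B^-)\le\sqrt D$, that lemma gives an admissible design supported on $\mathcal B^-$. In that case no episode of step 3 is low.

With the counts $n_\ell(p)$ and $n'_\ell$ of Lemma 4, set $M_\ell=n'_\ell+\sum_{x,p}n_\ell(p)$. This bounds the total length of steps 2 and 3. Hence, for every $\tau>F^\star(y)$, the number of low episodes is at most
$$
\begin{aligned}
\Psi_\ell(\tau,y):={}&M_\ell\mathbf 1\{0<\tau-F^\star(y)<32\varepsilon\}
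+n'_\ell\mathbf 1\{\Phi(\mathcal B^+)-\Phi(\mathcal B^-)>\sqrt D\}\\
&+\sum_{x,p}n_\ell(p)\big[I_{x,p}(\tau+4\varepsilon)-I_{x,p}(\tau-32\varepsilon)\big].
\end{aligned}
$$
This formula defines a deterministic step function of $(\tau,y)\in(0,1)\times[0,H]$, with $0\le\Psi_\ell\le2M_\ell$.

**Integrating over the level.** Every non-decreasing $f:\mathbb R\to[0,M]$ satisfies
$$\int_{\mathbb R}[f(\tau+4\varepsilon)-f(\tau-32\varepsilon)]\,d\tau\le36\varepsilon M.$$
Apply this to each $I_{x,p}$. Apply it also to $q\mapsto\Phi(\mathcal B_y(q))\in[0,3D\log D]$, followed by Markov's inequality. We obtain
$$\int_0^1\Psi_\ell(\tau,y)\,d\tau\le68\varepsilon M_\ell+108\varepsilon n'_\ell\sqrt D\log D.\tag{11}$$
The dyadic grid satisfies
$$\sum_p\min\{\sqrt D,D^2p\}\lesssim\sqrt D\log D,\qquad|\mathcal P_\ell|\lesssim\log(D/\varepsilon),\qquad\sum_p\frac1p\lesssim\frac{HD}\varepsilon.$$
Therefore
$$M_\ell+n'_\ell\sqrt D\log D\lesssim\frac{D^{3/2}L(\varepsilon)\log D}{\varepsilon^2}+\frac{SH^2D^3}\varepsilon\log^2\frac D{\varepsilon\delta}.\tag{12}$$

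Finally, with the warm-up bound $n_0$ of Lemma 4, define
$$\mathcal R_\beta(\tau)=Hn_0+\sum_{\ell:\,24\varepsilon_\ell>\beta}\int_0^H\Psi_\ell(\tau,y)\,dy.$$
Only phases with $24\varepsilon_\ell>\beta_{T-1}$ explore during the first $T$ episodes. Thus (9) and the exploitation bound give (5). The sum has $O(\log(3/\beta))$ terms with geometrically decreasing $\varepsilon_\ell$. Summing (11), (12) and $\Psi_\ell\le2M_\ell$ gives (6). $\square$

### Proof of Theorem 2

We construct MDPs with many closely spaced optimal values. At each hard level, the learner must identify $k$ signs, and a suboptimal policy loses in proportion to the number of these signs that it tests.

**Parameters.** Set
$$H_0=\lfloor H/6\rfloor,\quad m=\big\lfloor c_0\sqrt{S/\log S}\big\rfloor,\quad k=mn,\quad q=\frac S{8m},\quad p=\frac{AH_0}{16n}.$$
By Chebyshev's estimate, $(z,2z]$ contains at least $c'z/\log z$ primes for $z\ge2$, where $c'>0$ is absolute. Take $c_0$ small and then $C$ large. Then $m\ge1$, $n+2\le H_0/2$ and $q,p\ge2$. Also, $(q,2q]$ and $(p,2p]$ contain at least $2m$ and $2n$ primes, respectively. Choosing the smaller family first, we obtain $m+n$ distinct odd primes
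$$q_1,\dots,q_m\in(q,2q],\qquad p_1,\dots,p_n\in(p,2p].$$
Note that $kqp=SAH_0/128$. Let $J$ be the power of two in $[kqp,2kqp)$, and put
$$K=J\prod_bp_b,\qquad\theta=\frac1{2mH},\qquad\kappa=c_1k\sqrt{qp/T},$$
where $c_1\le1$ is an absolute constant chosen below. Since $K\le D^{n+1}$, the assumption on $T$ ensures $T\ge J$ and $\kappa\le\theta/(2K)$.

For a modulus $M\in\{J,p_1,\dots,p_n\}$ and a residue $o$, the Chinese remainder theorem gives $r_M(o)\in[0,1)$ such that $Kr_M(o)$ is an integer congruent to $o$ modulo $M$ and to $0$ modulo $K/M$.

**The MDPs.** There is an absorbing *dead* state with zero reward. A *menu* is a run of stages in which one action waits and the other $A-1$ actions are exits. Unassigned exits, and waiting past the last stage, are fatal. Unspecified rewards are zero. A live trajectory passes through four segments.

1. *Offset.* For $H_0$ stages, in a single live state, the learner chooses reward $0$ or $1$.
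2. *Gate.* A deterministic binary tree leads to any of $\lfloor S/2\rfloor$ menus of length $H_0$. Among their exits, $J$ are labelled as gates $g\in\{0,\dots,J-1\}$. Gate $g$ pays $r_J(g)$ and moves to the *lane* $(u,g\bmod q_u)$, with $u$ uniform in $\{1,\dots,m\}$. The process idles there until the segment ends.
3. *Blocks.* Each lane has $n$ successive blocks. Block $b$ is a menu with $2p_b$ exits $(o,a)\in\mathbb Z_{p_b}\times\{\pm1\}$. Exit $(o,a)$ pays $r_{p_b}(o)$, after which the process idles until the block ends. A triple $z=(\text{lane},b,o)$ is a *site* and carries an unknown sign $\sigma_z$.
4. *Bonus.* For $2H_0$ stages, every live state pays $1$.

A non-fatal action with reward $r$ in the first three segments is survived with probability $e^{-\theta r}$. For an exit with sign $a$ at site $z$, this probability is further multiplied by $\exp(-(1-\kappa a\sigma_z)/n)$. A trajectory that does not survive moves to the dead state.

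The construction fits the prescribed sizes. There are at most $S/4$ lanes, each using one state in the gate segment and two in the blocks. The gate menus have at least $SAH_0/6\ge J$ exits. The tree has depth at most $H_0$. The blocks take at most $n+8np/A\le H_0$ stages. Idle stages pad the horizon to $H$.

A dead trajectory earns at most $H_0+n+1\le2H_0-1$. A surviving trajectory earns $2H_0+i'/K$, where the integer $i'$ satisfies
$$i'\equiv g\pmod J,\qquad i'\equiv o_b\pmod{p_b}\quad(b=1,\dots,n)\tag{13}$$
for its gate $g$ and its block residues $o_b$. Every integer $i'\in[(n+1)K,H_0K)$ is attainable: choose the gate and residues by (13), and supply the remaining integer reward through the offset.

**Hard levels.** Call an integer $i\in[(n+1)K,H_0K)$ *good* if $g:=i\bmod J\ge J/2$. There are $(H_0-n-1)K/2\gtrsim HK$ good integers. For each, define
$$\mathcal I_i=\big\{\tau:\ 1-\tau=\exp(-1-\theta i/K+\kappa\zeta)\text{ for some }\zeta\in[3/4,7/8]\big\}.$$
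These intervals lie in $(0,1)$, are disjoint, and have length at least $e^{-2}\kappa/8$.

Fix a good $i$ and $\tau\in\mathcal I_i$. The $k$ *target sites* are $((u,g\bmod q_u),b,i\bmod p_b)$ for $u\le m$ and $b\le n$. Let $\operatorname{ov}(\pi)$ be the number of target sites that $\pi$ uses with positive probability, and put
$$w(\pi)=\max\{1,qp\operatorname{ov}(\pi)\}\le J.$$
This weight does not depend on $\sigma$.

**Claim.** An optimal policy uses all target sites and chooses $a=\sigma_z$ at no fewer than $3k/4$ of them. Every other policy has regret at least $w(\pi)/(5K)$.

*Proof.* A deterministic policy has one live path for each value of $u$. If that path has no fatal action, let $2H_0+i_u/K$ be its return, let $\bar\sigma_u$ be the mean of its $n$ products $a\sigma_z$, and put
$$\psi_u=\exp\big(\theta(i-i_u)/K+\kappa\bar\sigma_u\big)\le e^{1/m}.$$
Otherwise put $\psi_u=0$. The policy survives with probability greater than $1-\tau$ exactly when
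$$\frac1m\sum_u\psi_u>e^{\kappa\zeta}.\tag{14}$$
If (14) fails, its quantile is at most $2H_0-1$. Suppose (14) holds. Since $(1-1/m)e^{1/m}\le1$, no $m-1$ terms suffice in (14). By (2), all $\psi_u$ are then positive and the quantile is $2H_0+\min_ui_u/K$.

Put $j=i-\min_ui_u$. If $j<0$, every $\psi_u$ is below $1$, contradicting (14). On the other hand, the policy with all $i_u=i$ and all signs correct satisfies (14). Hence $v(\tau)=2H_0+i/K$. A policy violating (14) therefore has regret at least $1\ge w(\pi)/K$, and a policy satisfying (14) has regret $j/K$.

Consider a policy satisfying (14), and let $m'$ count the paths with $i_u\ne i-j$. All paths share a gate, so these paths have $i_u\ge i-j+J$. Using $1-e^{-z}\ge z/2$ on $[0,1]$, we get from (14)
$$1<e^{\theta j/K+\kappa}\Big(1-\frac{m'}m\cdot\frac{\theta J}{2K}\Big).$$
Taking logarithms gives $j+1/2>m'J/(2m)$. Since $J\ge2m$, this implies
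$$m'\le4jm/J.\tag{15}$$

If $j=0$, then $m'=0$, and by (13) the policy uses all target sites. From (14) and $e^z\le1+z+z^2$ for $|z|\le1$, we get $m^{-1}\sum_u\bar\sigma_u>3/4-\kappa\ge1/2$. This proves the first assertion.

If $j\ge J/2$, then $w(\pi)\le J\le2j$.

If $1\le j<J/2$, the policy's gate is $g-j$, because $i$ is good. A path with $i_u=i-j$ uses the target site in block $b$ only if $q_u\mid j$ and $p_b\mid j$. Suppose $e_1$ of the primes $q_u$ and $e_2$ of the primes $p_b$ divide $j$. If both counts are positive, then $j\ge q^{e_1}p^{e_2}\ge e_1e_2qp$. So these paths use at most $j/(qp)$ target sites in total. By (15), the remaining paths use at most $m'n\le4j/(qp)$. Thus $w(\pi)\le5j$, and the claim follows. $\square$

**Information.** Draw $\sigma$ uniformly. Let $\nu\le T$ be the first number of episodes for which $\sum_{t<\nu}w(\pi^t)\ge T$. This sum is at most $T+J\le2T$, so
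$$\sum_{t<\nu}\operatorname{ov}(\pi^t)\le\frac{2T}{qp}.$$
Let $\mathbb P_\sigma$ be the law of the history stopped at $\nu$, and let $\sigma^z$ be $\sigma$ with the sign at $z$ flipped.

Flipping a sign changes a survival probability by at most $2\kappa/n$, and both probabilities lie in $[e^{-3},1-1/(4n)]$. One visit therefore contributes $O(\kappa^2/n)$ to the Kullback–Leibler divergence. A policy that uses a site visits it with probability at most $1/m$. By the chain rule for the stopped history,
$$\frac1k\sum_{z\text{ target}}\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^z})\lesssim\frac1k\cdot\frac{\kappa^2}{mn}\cdot\frac T{qp}=c_1^2.$$
By Pinsker's and Jensen's inequalities, we may fix $c_1$ so that the corresponding average total variation distance is at most $1/8$.

Normalize the weights $w(\pi^t)$, $t<\nu$, to sum to one. Treat an unused site as having chosen sign $+1$. For each target $z$, the total weight of episodes choosing $+1$ at $z$ is a $[0,1]$-valued function of the stopped history that does not depend on $\sigma$. Pairing $\sigma$ with $\sigma^z$ shows that the expected weight of episodes choosing the correct sign, averaged over targets, is at most $1/2+1/16$.

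Let $Z$ be the normalized weight of suboptimal episodes. By the claim, $\frac34\mathbb E(1-Z)\le\frac9{16}$. Thus $\mathbb EZ\ge1/4$, and hence $\mathbb P(Z\ge1/8)\ge1/7$. The claim also gives $\operatorname{Reg}_\tau(T)\ge ZT/(5K)$. Therefore, including the draw of $\sigma$,
$$\mathbb P\big(\operatorname{Reg}_\tau(T)\ge T/(40K)\big)\ge1/7.$$

**Conclusion.** Choose any $\delta$-regret profile $B_\sigma$ for each $\sigma$. Since $\delta\le1/14$, at each hard level at least a fraction $1/14$ of the sign vectors have $B_\sigma(\tau)\ge T/(40K)$. Summing over the disjoint intervals $\mathcal I_i$ gives
$$\mathbb E_\sigma\int_0^1B_\sigma(\tau)\,d\tau\gtrsim HK\cdot\kappa\cdot\frac TK\gtrsim H\sqrt{k\cdot kqp\cdot T}\gtrsim\sqrt{mn\,H^3SAT}.$$
The profiles were arbitrary, so for some $\sigma$ every profile satisfies this bound. Substituting the value of $m$ proves the theorem. $\square$

### Proof of Proposition 1

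We work on the event of Lemma 1 and use induction on $\ell$. For $\ell=1$, parts (a) and (b) are trivial and (c) is vacuous. Assume the claims through phase $\ell$. By (b) and Lemma 5, every estimate made in a phase $j\le\ell$ has error at most $\varepsilon_j$.

A certificate is thus issued only when $F^\pi(y)<\tau$, so (2) gives (a). Also, a pair with $F^\pi(y)<\tau$ can be removed only by the retirement of $y$.

If $F^\star(y)<\tau-6\varepsilon_\ell$, then $y$ is retired by the end of phase $\ell$. Indeed, unless it was retired earlier, its minimizing pair is in $\mathcal U_\ell$ and has estimate below $\tau-5\varepsilon_\ell$. Every surviving pair has $F^\pi(y)\le\tau+2\varepsilon_\ell$. Since $\varepsilon_\ell=2\varepsilon_{\ell+1}$, this proves (b).

Now let $(\pi,y)$ satisfy the hypotheses of (c) for phase $\ell+1$. Then $y$ was retired in some phase $j\le\ell$, which implies $F^\star(y)<\tau-4\varepsilon_j$. Hence $F^\pi(y)<\tau-2\varepsilon_j$. The pair was therefore in $\mathcal U_j$, had estimate below $\tau-\varepsilon_j$, and was certified. $\square$

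### Proofs of Corollaries 1 and 2

For Corollary 1, the schedule is non-increasing because $L\ge1$ and $\frac d{du}L(1/u)\le1/u$ for $u\ge1$. Also $\beta_{T-1}\ge1/T$. If $\beta_{T-1}=1$, the trivial profile $B\equiv HT$ satisfies (7). Otherwise let $B$ be the right side of (5). By (3) and (6), its integral is at most $\frac H2\sum_{t<T}\beta_t+C\Lambda_{\beta_{T-1}}$, which gives (7).

For Corollary 2, (3) gives $\omega_\tau(\beta_t)=0$ unless $e+t\le e^{\tau/(2\rho_\tau)}$. Each remaining term is at most $H$. Now apply the first bound in (6). $\square$

### Technical Lemmas

Let $W_h(s,b)$ be the least probability that the rewards collected from $(h,s)$ onward sum to less than $b$. Backward induction gives
$$W_H(s,b)=\mathbf 1\{b>0\},\qquad W_h(s,b)=\min_a\sum_{s'}P(s'|h,s,a)\,W_{h+1}(s',b-r_h(s,a)).$$
Thus $F^\star(y)=W_0(\bar s,y)$, and $W_h$ is non-decreasing in $b$. We write $P_xf$ and $\operatorname{sd}_x(f)$ for the mean and standard deviation of $f$ under $P(\cdot|x)$.

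**Lemma 1 (Concentration).** With probability at least $1-\delta/4$, the following hold at all times, for all $x=(h,s,a)$, $s'$, $b\in\mathbb R$ and $\theta\in(0,1]$:
$$|\widehat P(s'|x)-P(s'|x)|\le\theta P(s'|x)+2\xi(x)/\theta,\tag{16}$$
$$|(\widehat P_x-P_x)W_{h+1}(\cdot,b)|\le\sqrt{2\xi(x)}\Big(\operatorname{sd}_x(W_{h+1}(\cdot,b))+\frac2H\Big)+2\xi(x).\tag{17}$$

*Proof.* Round $W_{h+1}(\cdot,b)$ down to multiples of $1/(SH)$. The rounded vectors increase coordinatewise with $b$, so at most $S^2H+1$ of them are distinct. Together with the $S$ state indicators, they give at most $D^2$ test functions for each $x$.

Generate the recorded transitions from each $x$ in advance as an i.i.d. sequence. Apply Bernstein's inequality to each test function at sample size $2^k$, with failure probability $\delta/(8D^3(k+1)^2)$. By a union bound, with probability at least $1-\delta/4$,
$$|(\widehat P_x-P_x)f|\le\sqrt{2\xi(x)}\operatorname{sd}_x(f)+\xi(x)$$
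for all test functions at all times. The case $\xi(x)=1$ is trivial.

For indicators, the AM–GM inequality now gives (16). Summing the indicator bounds gives $\|\widehat P_x-P_x\|_1\le\sqrt{2S\xi(x)}+S\xi(x)$. The rounding remainder therefore contributes at most $\sqrt{2\xi(x)}/H+\xi(x)$. Rounding increases the standard deviation by at most $1/H$, so (17) follows. $\square$

The remaining lemmas are stated on this event. For a function $f$ of the history through stage $h$, let $\underline{\mathbb E}^\pi f$ denote its integral when histories are weighted by $\underline P$.

**Lemma 2 (Lower kernel).** We have $\underline P\le P$. For every such $f$ with values in $[0,1]$,
$$\mathbb E^\pi f\le3\underline{\mathbb E}^\pi f+3\lambda(\pi).$$
In particular, $\underline d^\pi\le d^\pi\le3\underline d^\pi+3\lambda(\pi)$.

*Proof.* Taking $\theta=1/(3H)$ in (16) gives
$$\underline P\le P\le(1+1/H)\underline P+18H\xi.$$
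Split $P=P'+P''$, where $P'=\min\{P,(1+1/H)\underline P\}$ entrywise. The row $P''(\cdot|x)$ has mass at most $\min\{1,18SH\xi(x)\}$. A history using only $P'$ has weight at most $e$ times its $\underline P$-weight. Decomposing the other histories by their first use of $P''$ shows that their total mass is at most $e\lambda(\pi)$. $\square$

**Lemma 3 (Designs from a smaller family).** For $\mathcal B\subseteq\Pi$ define
$$\Phi(\mathcal B)=\max_{\mu\text{ on }\mathcal B}\sum_x\log(1+D^2d^\mu(x)),\qquad\Phi(\emptyset)=0.$$
This function is monotone, with values in $[0,3D\log D]$. Suppose that $\emptyset\ne\mathcal B\subseteq\mathcal B'$, $\mathcal T_\ell\subseteq\mathcal B'$ and $\Phi(\mathcal B')-\Phi(\mathcal B)\le\sqrt D$. Then some admissible design is supported on $\mathcal B$. In particular, taking $\mathcal B=\mathcal B'=\Pi$, an admissible design always exists.

*Proof.* Monotonicity is clear, and the range follows from $1+D^2\le D^3$. Let $\mu$ attain $\Phi(\mathcal B)$ and fix $\pi\in\mathcal B'$. Put $\eta=D^{-1/2}$ and $z_x=d^\pi(x)/(d^\mu(x)+D^{-2})$. Evaluate $\Phi(\mathcal B')$ at the mixture giving weight $1/(1+\eta)$ to $\mu$ and $\eta/(1+\eta)$ to $\pi$. Since $\log(1+u)\ge\frac12\min\{1,u\}$ for $u\ge0$,
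$$\sqrt D\ge\sum_x\log(1+\eta z_x)-D\log(1+\eta)\ge\frac\eta2\sum_x\min\{\sqrt D,z_x\}-\sqrt D.$$
Thus $\sum_x\min\{\sqrt D,z_x\}\le4D$. The warm-up and Lemma 2 give $d^\mu+D^{-2}\le4(d_0^\mu+D^{-2})$. Together with $\underline d^\pi\le d^\pi$, this yields (4). $\square$

**Lemma 4 (Episode counts).** Outside an additional event of probability at most $\delta/2$, the following hold for all $\ell$.

- The warm-up lasts at most $n_0=CSHD^3\log^2(D/\delta)$ episodes.
- At most $n_\ell(p)=C\big[b_\ell(p)L(\varepsilon_\ell)+SHDp^{-1}\log^2(D/(p\delta))\big]$ episodes serve a given request $(x,p)$ in phase $\ell$.
- Step 3 of phase $\ell$ lasts at most $n'_\ell=CDL(\varepsilon_\ell)/\varepsilon_\ell^2$ episodes.

*Proof.* Let $Z_i\in[0,1]$ be adapted, with conditional means $\bar Z_i$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_i(\bar Z_i/2-Z_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-\alpha$,
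$$\sum_{i\le n}\bar Z_i\le2\sum_{i\le n}Z_i+2\log(1/\alpha)\qquad\text{for all }n.\tag{18}$$
We also use two elementary bounds:
$$\sum_{N<n}\xi_N\lesssim\log^2(Dn/\delta),\qquad\#\{N:\xi_N>1/a\}\lesssim aL(1/a)\quad(a\ge1).\tag{19}$$
The first follows by summing over dyadic blocks. For the second, $2^k<a\log(16D^3(k+1)^2/\delta)$ implies $k+1\lesssim\log(3a)+\log(D/\delta)$. Substituting this back gives $2^k\lesssim aL(1/a)$.

*Episodes with large leak.* Fix $u=2^{-j}$ with $j\ge0$. Select the episodes of the warm-up and of step 2 whose policy has leak at least $u$. This selection is predictable. For a selected episode visiting $X_0,\dots,X_{H-1}$, let
$$Z_i=\frac1H\sum_h\min\{1,18SH\xi(X_h)\},$$
using the radii at its start. Otherwise let $Z_i=0$. By Lemma 2, selected episodes have $\bar Z_i\ge u/H$.

Successive visits to a coordinate have distinct prior counts. By (19), the first $n$ selected episodes therefore have $\sum Z_i\lesssim SD\log^2(Dn/\delta)$. Apply (18) with $\alpha=\delta/(8(j+1)^2)$ and solve for $n$. After rounding a general $u\in(0,1]$ down to a power of two, we find that at most
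$$C\,SHD\,u^{-1}\log^2(D/(u\delta))\tag{20}$$
such episodes have leak at least $u$. The total failure probability is at most $\delta/4$. Taking $u=D^{-2}$ bounds the warm-up.

*Requests.* Each remaining application of (18) in phase $\ell$ uses $\alpha=\delta/(8\ell^2D(|\mathcal P_\ell|+1))$. These failure probabilities sum to at most $\delta/4$, and $\log(1/\alpha)\lesssim L(\varepsilon_\ell)$.

A policy serving $(x,p)$ has $\lambda(\pi)\ge p/6$ or $d^\pi(x)\ge p/6$. Episodes of the first kind are bounded by (20). Put $a=p\,b_\ell(p)$, so that $1\le a\lesssim D^3/\varepsilon_\ell^2$. By (19), $x$ is visited $O(aL(\varepsilon_\ell))$ times while the request is open. Apply (18) to the indicator that an episode serves this request and visits $x$. It bounds the number of episodes of the second kind by $O(aL(\varepsilon_\ell)/p)=O(b_\ell(p)L(\varepsilon_\ell))$.

*Design.* Fix $x$ and put $a=Dd_0^\mu(x)/\gamma_\ell^2$. If $a\le1$, the stopping condition already holds at $x$. Otherwise it holds after $O(aL(\varepsilon_\ell))$ visits, by (19). Each draw visits $x$ with conditional probability $d^\mu(x)\ge d_0^\mu(x)$. By (18), the condition holds at $x$ after $O(DL(\varepsilon_\ell)/\gamma_\ell^2)$ episodes. Once it holds, it continues to hold, so this also bounds the length of step 3. $\square$

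**Lemma 5 (Evaluation of nearly optimal pairs).** If $(\pi,y)\in\mathcal U_\ell$ and $F^\pi(y)-F^\star(y)\le16\varepsilon_\ell$, then the estimate in step 4 satisfies $|\widehat F^\pi(y)-F^\pi(y)|\le\varepsilon_\ell$.

*Proof.* We drop the phase index. The quantities $\underline d=\underline d^\pi$, $\underline{\mathbb E}=\underline{\mathbb E}^\pi$ and $\lambda=\lambda(\pi)$ are frozen at the end of step 2. The quantities $\widehat P$ and $\xi$ refer to the end of step 3. Expectations are over a fresh trajectory of $\pi$, with the data held fixed.

*Coverage.* Call $x$ *rare* if $\underline d(x)<2\gamma/(HD)$. For any other $x$, there is $p\in\mathcal P_\ell$ with $\underline d(x)/2<p\le\underline d(x)$. The request $(x,p)$ was closed at the end of step 2. Hence, both then and afterwards,
$$\underline d(x)\xi(x)\le\frac{2\gamma}{SH^2D},\qquad\underline d(x)\xi(x)\le\frac{4\gamma^2}{\min\{\sqrt D,D^2\underline d(x)\}}.\tag{21}$$
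The first bound gives $\lambda\le2\gamma/H+36\gamma/H=38\gamma/H$.

Call a non-rare $x$ *light* if $\underline d(x)<D^{-3/2}$, and *heavy* otherwise. For light $x$, (21) gives $\underline d(x)\sqrt{\xi(x)}\le2\gamma/D$.

For heavy $x$, (21) gives $\underline d(x)\xi(x)\le4\gamma^2/\sqrt D$. Put $z_x=\underline d(x)/(d_0^\mu(x)+D^{-2})$. If $d_0^\mu(x)<D^{-2}$, then $z_x\ge\sqrt D/2$. Otherwise step 3 gives $\underline d(x)\xi(x)\le2\gamma^2z_x/D$. In both cases $\underline d(x)\xi(x)\le8\gamma^2D^{-1}\min\{\sqrt D,z_x\}$. By (4),
$$\sum_{x\text{ heavy}}\underline d(x)\xi(x)\le128\gamma^2.\tag{22}$$

*Error recursion.* Let $U_h$ and $\widehat U_h$ be the probabilities, under $P$ and $\widehat P$ respectively, that the return is below $y$ when $\pi$ continues from the history through stage $h$. Abbreviate $W_h=W_h(S_h,y-\sum_{i<h}r_i)$.

Under $\pi$, $(U_h)$ is a martingale, $(W_h)$ is a submartingale, and $0\le W_h\le U_h\le1$. Consequently $\mathbb E(U_h-W_h)\le U_0-W_0\le16\varepsilon$. Let $\varsigma_h^2$ be the variance of $W_{h+1}$ given the history through stage $h$. The submartingale property gives $\mathbb E\varsigma_h^2\le\mathbb EW_{h+1}^2-\mathbb EW_h^2$, so
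$$\sum_h\underline{\mathbb E}\varsigma_h^2\le\sum_h\mathbb E\varsigma_h^2\le1.\tag{23}$$

At the coordinate $x=X_h$ visited at stage $h$,
$$\widehat U_h-U_h=P_x(\widehat U_{h+1}-U_{h+1})+(\widehat P_x-P_x)\widehat U_{h+1}.$$
The last term has absolute value at most $1$. Apply (17) to $W_{h+1}$, and apply (16) with $\theta=1/(64H)$ to $\widehat U_{h+1}-W_{h+1}$. This bounds the absolute value of that term by $\theta P_x|\widehat U_{h+1}-W_{h+1}|+f_h$, where
$$f_h=\min\big\{1,\ \sqrt{2\xi(X_h)}\,(\varsigma_h+2/H)+256SH\xi(X_h)\big\}.$$
Thus $e_h=\mathbb E|\widehat U_h-U_h|$ satisfies $e_H=0$ and
$$e_h\le(1+\theta)e_{h+1}+16\theta\varepsilon+\mathbb Ef_h.$$
Using $(1+\theta)^H\le2$ and Lemma 2,
$$e_0\le\frac\varepsilon2+6\sum_h\underline{\mathbb E}f_h+6H\lambda.$$

The contributions to $\sum_h\underline{\mathbb E}f_h$ are bounded as follows.

- Rare coordinates contribute at most $2\gamma$.
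- The terms $256SH\xi$ at non-rare coordinates contribute at most $512\gamma$, by (21).
- The square-root terms at light coordinates contribute at most $6\sqrt2\gamma\le9\gamma$, since $\varsigma_h+2/H\le3$.
- The square-root terms at heavy coordinates contribute at most $\sqrt{256\gamma^2}\sqrt{2+8/H}\le51\gamma$, by Cauchy–Schwarz, (22) and (23).

Since $\gamma=2^{-13}\varepsilon$, we conclude that
$$|\widehat F^\pi(y)-F^\pi(y)|=e_0\le\varepsilon/2+6(574+38)\gamma\le\varepsilon.\qquad\square$$
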